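\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\hG{\widehat G}
\def\tG{\widetilde G}
\def\eps{\varepsilon}

\title{Deep Generative Survival Analysis: Universal Consistency and\\
Minimax Estimation of the Conditional Survival Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study survival estimators that learn a conditional generator for the observed time and the censoring indicator and then apply the Kaplan--Meier and Nelson--Aalen formulas to its output. We first show that Wasserstein training of Lipschitz networks, with inputs multiplied by a scale $\lambda_n$, is strongly universally consistent if and only if $\lambda_n\to\infty$ and $\lambda_n^{d+q}/n\to0$, where $d$ and $q$ are the covariate and noise dimensions. The survival time must be continuous, but no tail condition, smoothness in the covariate or continuity of the censoring time is needed. We then determine the minimax rate, in the supremum norm over time, when the observed law is only Wasserstein--H\"older in the covariate. In the Lipschitz case with $d\ge2$ it is exactly $(\log n/n)^{1/(2d+1)}$. A generator trained against discriminators of fixed size attains this rate without knowing the smoothness exponents. These results correct and strengthen the consistency theorems and the logarithmic rate of Zhou et al.\ (2022).
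\end{abstract}

\section{Introduction}
Right-censored event times are a standard form of data in clinical research, reliability and economics, and a basic task is to estimate the survival curve of a subject from the subject's covariates. In this paper we determine when a generative estimator of this curve is consistent, and how fast such an estimator can converge.

The classical model-free solution is the local Kaplan--Meier estimator of \citet{beran}. Error bounds that are uniform in time were obtained by \citet{dabrowska} and \citet{chen}. They assume that the conditional distribution functions, or their densities, are smooth in the covariate at every fixed time. This excludes, for example, a censoring time with an atom whose position depends on the covariate.

More recently, \citet{zhou} introduced the generative conditional survival function estimator (GCSE). It fits a Wasserstein generative adversarial network \citep{arjovsky,liu} to the observed time and the censoring indicator, and computes the Kaplan--Meier and Nelson--Aalen estimators from generated samples. Under a superexponential tail condition, their Theorem 3.1 states a rate of order $(\log\log n/\log n)^{1/2}$ for the generated conditional law. Their Theorems 3.2 and 3.3 state consistency in probability of the hazard and survival estimators, without a rate. Related generative methods are due to \citeauthor{su} for current status data, and to \citet{kirpichenko} and \citet{pathak} for right-censored data. For uncensored responses, \citet{dombry} and \citet{park} found minimax rates in Wasserstein distance, and \citet{tamano} and \citet{chai} obtained optimal or nearly optimal rates for generators in Wasserstein and Cram\'er distance. These losses integrate over the response, and so do not determine the rate for the largest error along a survival curve.

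Our first result concerns the Wasserstein estimator. We show that the theorems of \citet{zhou} cannot hold in the generality in which they are stated: a fixed Lipschitz bound on the generator prevents consistency, and a survival time with a moving atom defeats every estimator. Multiplying the network inputs by a growing scale removes the first obstacle. We find the exact growth condition, and under it we prove almost sure consistency for every continuous conditional survival distribution that is followed beyond the time of interest.

Our second result gives optimal rates. Lipschitz generators produce conditional laws that are Lipschitz in the covariate for the Wasserstein distance, so this is the natural model for GCSE. If also the survival time has a bounded density and $d\ge2$, we prove that
\begin{equation}\label{headline}
\inf_{\widehat S}\ \sup\ \E\sup_{t\le\tau}|\widehat S^X(t)-S^X(t)|
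\asymp\Big(\frac{\log n}{n}\Big)^{1/(2d+1)},
\end{equation}
and that GCSE attains this rate when it is trained with a different adversarial criterion. In comparison, converting the optimal Wasserstein rate $n^{-1/(d+2)}$ to the supremum norm gives only $n^{-1/(2d+4)}$. The usual bias--variance bound $h^{1/2}+(nh^d)^{-1/2}$ for a local estimator gives only $n^{-1/(2d+2)}$. The general theorem covers a scale of metrics and H\"older exponents, holds at all covariate values simultaneously, and adapts to the local dimension of the covariate. To our knowledge, the growth condition and the rate \eqref{headline} are new even without censoring.

Several ingredients come from earlier work. Weighting the covariate heavily in a transport cost is used by \citet{chemseddine}. Square-root bounds on conditional by joint Wasserstein distances are due to \citet{blanchet}. Choosing the smoothest fit that passes a family of multiscale tests goes back to \citet{nemirovskii}; see also \citet{grasmair}. A different covariate resolution for each response resolution is used by \citet{tang} for smooth integral probability metrics. In our problem the test function is an indicator, and the local variances are not uniformly small because the censoring time may have atoms. We show that the Kaplan--Meier map only requires these variances to be small on average over the failure times.

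Section \ref{sec:method} defines the estimators and Section \ref{sec:results} states the results. Section \ref{sec:conclusion} lists what remains open. All proofs are in Section \ref{sec:proofs}.

\section{Generative conditional survival function estimators}\label{sec:method}
Let $T\ge0$ be a survival time, $C\ge0$ a censoring time, and $X\in\R^d$ a covariate with law $\mu$. We observe $n\ge3$ independent copies of $(X,V)$, where $V=(Y,\Delta)$, $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. The targets are the survival function $S^x$ and the cumulative hazard function $\Lambda^x$ of $T$ given $X=x$, on an interval $[0,\tau]$. After censoring all subjects at some time beyond $\tau$ and changing the time unit, we have $C\le1$ and $0<\tau<1$.

\begin{assumption}\label{a:ind}
Given $X$, the variables $T$ and $C$ are independent.
\end{assumption}

Let $P^x$ be the law of $V$ given $X=x$. For a generator $G=(G_1,G_2)$ with values in $[0,1]^2$ and a noise vector $\eta\in\R^q$ independent of the data, let $P_G^x$ be the law of $G(\eta,x)$. We write $\|\cdot\|$ for the Euclidean norm and $W_1$ for the associated Wasserstein distance. All estimators are taken to be measurable.

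\subsection{Estimation of the conditional generator}
We consider two training criteria. Both use a fixed constant $K>0$.

\paragraph{The Wasserstein criterion.}
Let $\cN_n$ be one of the following classes of pairs of networks.
\begin{itemize}
\item $\cN_n^{\rm sp}$: ReLU networks whose width tends to infinity with $n$, with any prescribed positive number of hidden layers, and whose weight matrices have spectral norms with product at most $K$. The output is mapped to $[0,1]$ by clipping or by the sigmoid.
\item $\cN^{\rm Lip}$: all $[0,1]$-valued ReLU networks that are $K$-Lipschitz for the norm $\|\cdot\|_1$.
\end{itemize}
For a deterministic scale $\lambda_n\ge1$, put $\cG_n=\{(u,x)\mapsto f(\lambda_nu,\lambda_nx):f\in\cN_n\}$. With independent copies $\eta_1,\dots,\eta_n$ of $\eta$, let
\begin{equation}\label{Wloss}
\cW_n(G)=\sup_{D}\frac1n\sum_{i=1}^n\big\{D(\lambda_nX_i,G(\eta_i,X_i))-D(\lambda_nX_i,V_i)\big\},
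\end{equation}
where $D$ ranges over the $1$-Lipschitz functions. We call $\hG_n\in\cG_n$ a sequence of \emph{near minimizers} if $\cW_n(\hG_n)\le c\inf_{\cG_n}\cW_n+o(1)$ almost surely for some constant $c$. This allows discriminator networks that evaluate \eqref{Wloss} only up to a constant factor. The criterion and the spectral constraint of \citet{zhou} correspond to $\lambda_n=1$ and $\cN_n^{\rm sp}$.

\paragraph{The square-root criterion.}
Encode $V$ by the scalar $Z=Y$ if $\Delta=1$ and $Z=3-Y$ if $\Delta=0$. It is decoded by the fixed ReLU map
\[
\Gamma(z)=\big(\min\{z,3-z,1\},\ \min\{1,(2-z)_+\}\big),\qquad 0\le z\le3 .
\]
Since $\Gamma$ is one-to-one, we use the same symbol for a law on $[0,3]$ and for its image under $\Gamma$. For laws on $[0,3]$ and $1\le p<\infty$, define
\[
\ell_p(P,Q)=\Big(\int_0^3|P[0,z]-Q[0,z]|^p\,dz\Big)^{1/p}.
\]
Thus $\ell_1$ is the Wasserstein distance on $[0,3]$ and $\ell_2$ is the Cram\'er distance. We have $\ell_1\le3\ell_p$ and $\ell_p^p\le\ell_1$. Also $W_1\le\ell_1$ because $\Gamma$ is $1$-Lipschitz, and $\ell_1\le3W_1$ for laws on $[0,1]\times\{0,1\}$.

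Fix $p$, let $\eta$ be uniform on $[0,1]$, and put
\[
J=\lceil p\log_2n\rceil,\qquad \zeta_n=2\{(2d+p+7)\log n/n\}^{1/2}.
\]
The \emph{hats} of level $j\ge0$ are the functions $\phi_{jk}(z)=(1-|2^jz-k|)_+$, $k=0,\dots,3\cdot2^j$. They sum to one on $[0,3]$. For a ReLU network $g:[0,1]\times\R^d\to[0,3]$, of any size, let
\begin{equation}\label{Hloss}
\cL_n(g)=\max_{B,\phi}\bigg|\Big\{\frac1n\sum_{i=1}^n1_B(X_i)\E_\eta\phi(g(\eta,X_i))\Big\}^{1/2}
-\Big\{\frac1n\sum_{i=1}^n1_B(X_i)\phi(Z_i)\Big\}^{1/2}\bigg|.
\end{equation}
Here $B$ ranges over closed axis-parallel boxes and $\phi$ over hats of level at most $J$. At the sample covariates, $1_B(x)\phi_{jk}(z)=(1-|2^jz-k|-c\,{\rm dist}_1(x,B))_+$ for large $c$. Each discriminator is therefore a ReLU network with $2d+3$ units.

We call $g$ \emph{$b$-admissible} if
\begin{equation}\label{admissible}
\cL_n(g)\le\zeta_n\quad\text{and}\quad
\ell_p(P_g^x,P_g^{x'})\le K\|x-x'\|_\infty^b+1/n\ \text{ whenever }0<\|x-x'\|_\infty\le1 .
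\end{equation}
Let $\hat b$ be the largest $b\in\{0,1/J,\dots,1\}$ for which a $b$-admissible network exists, and let $\hat g_n$ be any $\hat b$-admissible network. Put $\hat g_n=0$ if there is no such $b$. The second estimated generator is $\tG_n=\Gamma\circ\hat g_n$. Apart from the data, it depends only on $K$ and $p$.

\subsection{The conditional Kaplan--Meier and Nelson--Aalen estimators}
For a law $Q$ on $[0,1]^2$, let $H_Q(t)=Q\{v:v_1\le t,\ v_2\ge1/2\}$ and $R_Q(t)=Q\{v:v_1\ge t\}$. Define
\[
\Lambda_Q(t)=\int_{[0,t]}\frac{dH_Q}{R_Q},\qquad S_Q(t)=\prod_{[0,t]}(1-d\Lambda_Q),
\]
where the product is a product integral. Under Assumption \ref{a:ind}, the choice $Q=P^x$ returns $\Lambda^x$ and $S^x$ on $[0,\tau]$ whenever $R_{P^x}(\tau)>0$.

Let $P_{G,m}^x$ be the empirical law of $m$ fresh draws of $G(\eta,x)$, with $P^x_{G,\infty}=P^x_G$. The choice $Q=P^x_{G,m}$ gives the Nelson--Aalen and Kaplan--Meier estimators of GCSE. We measure their error by
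\[
\cE_m(G,x)=\E_\eta\,e(P_{G,m}^x,P^x),\qquad
e(Q,P)=1\wedge\sup_{t\le\tau}\big\{|\Lambda_Q-\Lambda_P|(t)+|S_Q-S_P|(t)\big\},
\]
where $\E_\eta$ averages over the fresh draws only.

\section{Consistency and convergence rates}\label{sec:results}
We begin with the Wasserstein criterion.

\begin{assumption}\label{a:cont}
For $\mu$-almost every $x$, the law of $T$ given $X=x$ has no atom in $[0,\tau]$, and $\PP(Y>\tau\mid X=x)>0$.
\end{assumption}

\begin{assumption}\label{a:noise}
The noise vector $\eta$ has a Lebesgue density.
\end{assumption}

\begin{theorem}\label{t:cons}
Let Assumption \ref{a:noise} hold and let $m_n\to\infty$, with $m_n=\infty$ allowed.
\begin{enumerate}
\item[(i)] Suppose that $\lambda_n\to\infty$ and $\lambda_n^{d+q}/n\to0$. For every law of $(X,V)$, either choice of $\cN_n$ and every sequence of near minimizers,
\begin{equation}\label{cons1}
\int W_1(P^x_{\hG_n},P^x)\,\mu(dx)\to0\quad\text{almost surely}.
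\end{equation}
If Assumptions \ref{a:ind} and \ref{a:cont} hold, then also
\begin{equation}\label{cons2}
\int\cE_{m_n}(\hG_n,x)\,\mu(dx)\to0\quad\text{almost surely}.
\end{equation}
\item[(ii)] If $\lambda_n\not\to\infty$, there is a law satisfying Assumptions \ref{a:ind} and \ref{a:cont} for which \eqref{cons1} fails for every choice of $\hG_n\in\cG_n$.
\item[(iii)] Suppose that $\lambda_n^{d+q}/n\not\to0$ and $\cN_n=\cN^{\rm Lip}$. For every law satisfying Assumptions \ref{a:ind} and \ref{a:cont} under which $X$ has a density, there are exact minimizers for which both \eqref{cons1} and \eqref{cons2} fail.
\end{enumerate}
\end{theorem}

Part (i) removes the tail condition and the uniform lower bound on $\PP(Y>\tau\mid X)$ used by \citet{zhou}, and it gives almost sure convergence. The example in part (ii) satisfies all their assumptions, so their Theorem 3.1 needs a correction such as the one above. Their proof uses a joint error bound that \citet{liu} obtain from generators interpolating the sample, and a fixed Lipschitz bound excludes those generators. Their Theorem 3.2 also allows atoms in the survival time. The next result shows that our continuity assumption cannot simply be dropped.

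\begin{proposition}\label{p:atoms}
Let $X$ be uniform on $[0,1]^d$, let $C=1$, and, given $X$, let $T$ equal $f(X)$ or $2$ with probability $1/2$ each. For every sequence of estimators $\widehat S_n$ there is a $1$-Lipschitz $f$ with values in $(0,\tau)$ such that, for every $n$ and an independent covariate $X$, $\sup_{t\le\tau}|\widehat S_n^X(t)-S^X(t)|\ge1/4$ almost surely.
\end{proposition}

For rates we use a quantitative version of Assumption \ref{a:cont} and smoothness in the covariate. Fix $\alpha,\beta\in(0,1]$, $A>0$ and $\delta\in(0,1)$.

\begin{assumption}\label{a:smooth}
The conditional laws of $T$ and $C$ are specified for every $x\in\R^d$, and for all $x,x'$:
\begin{enumerate}
\item[(a)] $\ell_p(P^x,P^{x'})\le K\|x-x'\|_\infty^\beta$;
\item[(b)] $\PP(t\le T\le t'\mid X=x)\le A(t'-t)^\alpha$ for $0\le t\le t'\le1$;
\item[(c)] $\PP(Y=1\mid X=x)\ge\delta$.
\end{enumerate}
\end{assumption}

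Condition (a) with $p=\beta=1$ is implicit in \citet{zhou}, since a limit of uniformly Lipschitz conditional laws is Lipschitz on a set of full measure. Condition (c) is their positivity assumption, placed at the end of follow-up. The censoring time may have atoms that move with $x$.

Fix $M\ge1$, and let $\cP$ be the set of laws that satisfy Assumptions \ref{a:ind} and \ref{a:smooth} and $\E\|X\|_\infty\le M$. From now on, $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters, and never on $n$, $m$, $x$ or the underlying law. The Wasserstein criterion already gives a polynomial rate, whose exponent we do not optimize.

\begin{proposition}\label{p:poly}
Let $\eta$ be uniform on $[0,1]^q$, $\cN_n=\cN^{\rm Lip}$, and $\lambda_n=n^c$ with $0<c<1/(d+q)$. There is $c'>0$ such that exact minimizers of \eqref{Wloss} satisfy
\[
\sup_{\cP}\ \E\int\big\{W_1(P^x_{\hG_n},P^x)+\cE_\infty(\hG_n,x)\big\}\,\mu(dx)\lesssim n^{-c'} .
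\]
\end{proposition}

The square-root criterion gives optimal rates. Let $B(x,h)$ be the closed $\|\cdot\|_\infty$-ball of radius $h$ about $x$. For $s\ge1$, define
\[
\theta_s(x)=\inf_{0<h\le1}\frac{\mu(B(x,h))}{h^s},\qquad
\gamma_0=\frac{\beta}{2\beta+s},\qquad
\gamma_1=\frac{\alpha\beta}{\alpha\beta+\alpha s+s/p},\qquad
\gamma=\gamma_0\wedge\gamma_1 .
\]
Note that $\gamma_1<\gamma_0$ if and only if $s>\alpha\beta p$. Put $\chi_n=\log n$ if $s=\alpha\beta p$, and $\chi_n=1$ otherwise.

\begin{theorem}\label{t:rate}
Suppose that Assumptions \ref{a:ind} and \ref{a:smooth} hold, with $\mu$ arbitrary, and let $s\ge1$. With probability at least $1-2n^{-2}$, simultaneously for all $x$ with $\theta_s(x)>0$ and all $1\le m\le\infty$,
\begin{align}
W_1(P^x_{\tG_n},P^x)&\lesssim\Big(\frac{\log n}{n\theta_s(x)}\Big)^{\gamma_0},\label{rate1}\\
\cE_m(\tG_n,x)&\lesssim\chi_n\Big(\frac{\log n}{n\theta_s(x)}\Big)^{\gamma}+m^{-1/2}.\label{rate2}
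\end{align}
\end{theorem}

The estimator does not use $\alpha$, $\beta$ or $s$. In particular, if $X$ has a density bounded away from zero on a compact smooth $s$-dimensional manifold, the bounds are uniform on the manifold and their exponents do not involve $d$. By the Borel--Cantelli lemma they hold almost surely for all large $n$. The last theorem integrates these bounds and shows that \eqref{rate2} is optimal.

\begin{theorem}\label{t:minimax}
Take $s=d$. The infima below are over all estimators, possibly randomized.
\begin{enumerate}
\item[(i)] For $m\ge n$, uniformly over $\cP$,
\[
\E\int W_1(P^x_{\tG_n},P^x)\,\mu(dx)\lesssim\Big(\frac{\log n}n\Big)^{\gamma_0},\qquad
\E\int\cE_m(\tG_n,x)\,\mu(dx)\lesssim\chi_n\Big(\frac{\log n}n\Big)^{\gamma}.
\]
\item[(ii)] If $d>\alpha\beta p$, then
\[
\inf_{\widehat S}\sup_{\cP}\ \E\int\sup_{t\le\tau}|\widehat S^x(t)-S^x(t)|\,\mu(dx)
\asymp\Big(\frac{\log n}{n}\Big)^{\alpha\beta/(\alpha\beta+\alpha d+d/p)} .
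\]
If $d\le\alpha\beta p$, the left side is at least a constant times $n^{-\gamma_0}$.
\item[(iii)] Let $\cP_0\subset\cP$ consist of the laws with $X$ uniform on $[0,1]^d$. If $d\ne\alpha\beta p$, then
\[
\inf_{\widehat S}\sup_{\cP_0}\ \E\sup_{x\in[0,1]^d}\sup_{t\le\tau}|\widehat S^x(t)-S^x(t)|
\asymp\Big(\frac{\log n}{n}\Big)^{\gamma},
\]
and the rate is attained by $\tG_n$ with $m=\infty$.
\end{enumerate}
The lower bounds also hold for the cumulative hazard function.
\end{theorem}

Taking $p=\alpha=\beta=1$ gives \eqref{headline}. For $p=1$, part (ii) gives the exact rate in every case except $d=\alpha=\beta=1$. With $\beta=1$, the first bound in (i) replaces the logarithmic rate of \citet{zhou} by $(\log n/n)^{1/(d+2)}$, which is within a logarithmic factor of the optimal Wasserstein rate \citep{dombry,park}. If the distribution function of $Z$ is $\beta$-H\"older in $x$ uniformly in time, as in the classical theory, then Assumption \ref{a:smooth}(a) holds for every $p$. Choosing $p>d/(\alpha\beta)$ then recovers the uniform regression rate of \citet{stone}.

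\section{Conclusion}\label{sec:conclusion}
We have found the exact range of input scales for which Wasserstein GCSE is universally consistent. We have also found the minimax rate for conditional survival curves under Wasserstein smoothness, together with a generative estimator that attains it adaptively.

Several questions remain. The optimal rate is proved for the criterion \eqref{Hloss}, and not for \eqref{Wloss}. The former integrates out the noise exactly and does not restrict the size of the generator, and we have not studied algorithms for solving \eqref{admissible}. Logarithmic gaps remain at $d=\alpha\beta p$, and for the integrated risk when $d<\alpha\beta p$. Adaptation to $K$ and $p$ is also open.

\section{Proofs}\label{sec:proofs}
We write $Pf=\int f\,dP$.

\subsection{Preliminary lemmas}
The first lemma shows that the at-risk function need only be accurate in $L^1(dH_P)$.

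\begin{lemma}\label{l:km}
(a) If $R_P(\tau),R_Q(\tau)\ge r>0$, then
\[
e(Q,P)\le\frac6r\sup_{t\le\tau}|H_Q-H_P|(t)+\frac3{r^2}\int_{[0,\tau]}|R_Q-R_P|\,dH_P .
\]
(b) Suppose that $P$ is carried by $[0,1]\times\{0,1\}$, that $dH_P$ has no atom in $[0,\tau]$, and that $P\{v_1>\tau\}>0$. If $Q_k\to P$ weakly, then $e(Q_k,P)\to0$.
\end{lemma}

\begin{proof}
A product of two monotone $[0,1]$-valued functions is a mixture of indicators of intervals, since $f_1f_2=\int_0^1\int_0^11\{f_1>a,f_2>b\}\,da\,db$. Hence, for a finite signed measure $\nu$ and $t\le\tau$,
\begin{equation}\label{mixture}
\Big|\int_{[0,t]}f_1f_2\,d\nu\Big|\le2\sup_{u\le\tau}|\nu[0,u]| .
\end{equation}
We have the identities
\begin{align*}
(\Lambda_Q-\Lambda_P)(t)&=\int_{[0,t]}\frac{d(H_Q-H_P)}{R_Q}+\int_{[0,t]}\frac{R_P-R_Q}{R_PR_Q}\,dH_P,\\
(S_Q-S_P)(t)&=-\int_{[0,t]}S_Q(u-)\prod_{(u,t]}(1-d\Lambda_P)\ d(\Lambda_Q-\Lambda_P)(u).
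\end{align*}
The second is Duhamel's equation \citep{gill}. Apply \eqref{mixture} to the first with $f_1=r/R_Q$ and $f_2=1$. Applied to the second, it gives $\sup|S_Q-S_P|\le2\sup|\Lambda_Q-\Lambda_P|$. This proves (a).

In (b), the sets defining $H_P(t)$, $t\le\tau$, are $P$-continuity sets. So $H_{Q_k}\to H_P$ pointwise on $[0,\tau]$, and the convergence is uniform because the functions are monotone and the limit is continuous. Also $R_{Q_k}\to R_P$ outside a countable set, which is $dH_P$-null, and $\liminf R_{Q_k}(\tau)\ge P\{v_1>\tau\}>0$. Now use (a) and bounded convergence.
\end{proof}

Let $\rho$ be the transport distance for the bounded metric $1\wedge\|\cdot\|$.

\begin{lemma}\label{l:emp}
Let $(U,V)$ take values in $\R^k\times[0,1]^2$, and let $\rho_n$ be the $\rho$-distance between the law of $(\lambda_nU,V)$ and its empirical version from $n$ independent copies. For $0<r\le1\le L$,
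\begin{equation}\label{empbound}
\E\rho_n\lesssim r+\PP(\|U\|_\infty>L)+\{(L\lambda_n/r)^kr^{-2}/n\}^{1/2}.
\end{equation}
If $\lambda_n^k/n\to0$, then $\rho_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Partition $[-L\lambda_n,L\lambda_n]^k\times[0,1]^2$ into $N\lesssim(L\lambda_n/r)^kr^{-2}$ cells of diameter at most $r$, and add the complement as one more cell. Let $\Sigma_n$ be the sum over cells of the absolute differences between empirical and true masses. Matching as much mass as possible within cells gives $\rho_n\le r+\PP(\|U\|_\infty>L)+\Sigma_n$. By the Cauchy--Schwarz inequality, $\E\Sigma_n\le\{(N+1)/n\}^{1/2}$, which proves \eqref{empbound}.

Changing one observation changes $\Sigma_n$ by at most $2/n$. The bounded differences inequality gives $\PP(\Sigma_n>\E\Sigma_n+\eps)\le e^{-n\eps^2/2}$. Thus $\Sigma_n\to0$ almost surely for fixed $r$ and $L$ when $\lambda_n^k/n\to0$. Finally let $r\to0$ and $L\to\infty$ along a sequence.
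\end{proof}

The second part of the next lemma is a variant of a bound of \citet{blanchet}. We give a proof that needs no moments.

\begin{lemma}\label{l:grid}
Let $\nu$ and $\nu'$ be laws on $\R^d\times[0,1]^2$ with the same first marginal $\pi$. Then $W_1(\nu,\nu')\lesssim\rho(\nu,\nu')^{1/2}$. If the conditional laws $\nu^x$ and $\nu'^x$ are $K'$-Lipschitz in $x$ for $W_1$, then also $\int W_1(\nu^x,\nu'^x)\,\pi(dx)\lesssim(1+K')\rho(\nu,\nu')^{1/2}$.
\end{lemma}

\begin{proof}
We may assume $r=\rho(\nu,\nu')^{1/2}\in(0,1]$. Let $(X,V)$ and $(X',V')$ be optimally coupled for $\rho$. A uniformly shifted cubic grid of side $r$ separates $X$ and $X'$ with probability at most $\E(1\wedge\|X-X'\|_1/r)\le\sqrt d\,r$. Fix a shift for which this bound holds.

For each cell $U$ of positive mass, let $\nu_U$ and $\nu'_U$ be the laws of $V$ given $X\in U$ and of $V'$ given $X'\in U$. Choose a $1$-Lipschitz $f_U:[0,1]^2\to[0,\sqrt2]$ with $(\nu_U-\nu'_U)f_U=W_1(\nu_U,\nu'_U)$. Writing $U(x)$ for the cell of $x$,
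\[
\sum_U\pi(U)W_1(\nu_U,\nu'_U)=\E\{f_{U(X)}(V)-f_{U(X')}(V')\}\le\sqrt2\,r^2+\sqrt{2d}\,r .
\]
Coupling $\nu$ and $\nu'$ within each cell costs at most this sum plus $\sqrt d\,r$, which proves the first claim. The second follows because, for $x\in U$, both $W_1(\nu^x,\nu_U)$ and $W_1(\nu'^x,\nu'_U)$ are at most $K'\sqrt d\,r$.
\end{proof}

\begin{lemma}\label{l:smooth}
Let Assumption \ref{a:smooth}(a) hold and let $\eta$ be uniform on $[0,1]$. For $0<r\le1$ there is $g_r:\R^{1+d}\to[0,3]$ that is $(3/r)$-Lipschitz for $\|\cdot\|_1$ and satisfies $\sup_x\ell_1(P^x_{g_r},P^x)\le3(1+K)r^\beta$.
\end{lemma}

\begin{proof}
Let $\xi(u,x)$ be the $u$-quantile of $Z$ given $X=x$, extended by $0$ for $u\le0$ and by $3$ for $u\ge1$. Let $g_r(u,x)$ be the average of $\xi$ over $(u,x)+[0,r]^{1+d}$. Shifting one coordinate by $t$ changes this average by at most $3|t|/r$. For $0\le t\le r$ and $\|x-x'\|_\infty\le r$, monotonicity in $u$ gives
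\[
\int_0^1|\xi(u+t,x')-\xi(u,x)|\,du\le3t+\ell_1(P^{x'},P^x)\le3r+3Kr^\beta .
\]
Averaging over $t$ and $x'$ completes the proof.
\end{proof}

The next lemma is the Faber--Schauder expansion of an indicator.

\begin{lemma}\label{l:hats}
Let $I=[0,t]$ with $0\le t<3$, or $I=[0,t)$ with $0<t\le3$. For every integer $j_*\ge0$, on $[0,3]$,
\[
\Big|1_I-f_0-\frac12\sum_{j=1}^{j_*}\pm\phi_j\Big|\le\phi'+\phi''
\]
for suitable signs. Here $f_0$ is a sum of at most three hats of level $0$, $\phi_j$ is a hat of level $j$, and $\phi',\phi''$ are distinct hats of level $j_*$. The closed supports of $\phi_j,\phi',\phi''$ contain $t$.
\end{lemma}

\begin{proof}
Let $f_j$ interpolate $1_I$ linearly between the multiples of $2^{-j}$. Exactly one closed dyadic interval $I_j\subset[0,3]$ of length $2^{-j}$ has its left endpoint in $I$ and its right endpoint outside $I$. It contains $t$, and $f_j=1_I$ outside $I_j$. The difference $f_j-f_{j-1}$ vanishes at all multiples of $2^{-j}$ except the midpoint of $I_{j-1}$, where it equals $\pm1/2$. Finally, $|1_I-f_{j_*}|\le1_{I_{j_*}}$, which is at most the sum of the two hats centered at the endpoints of $I_{j_*}$.
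\end{proof}

\begin{lemma}\label{l:event}
Let $\mu_n$ be the empirical law of $X_1,\dots,X_n$. There is $c_0\ge1$, depending only on $d$, such that both of the following hold with probability at least $1-2n^{-2}$.
\begin{enumerate}
\item[(a)] For all boxes $B$ and all hats $\phi$ of level at most $J$,
\[
\bigg|\Big\{\frac1n\sum_i1_B(X_i)P^{X_i}\phi\Big\}^{1/2}-\Big\{\frac1n\sum_i1_B(X_i)\phi(Z_i)\Big\}^{1/2}\bigg|\le\zeta_n/2 .
\]
\item[(b)] Every box with $\mu(B)\ge c_0\log n/n$ has $\mu_n(B)\ge\mu(B)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be a sum of independent $[0,1]$-valued variables with mean $\sigma>0$. Then $\E e^{u\Sigma}\le\exp\{\sigma(e^u-1)\}$ for all real $u$. For $y>0$, choose $e^u=(y/\sigma)^{1/2}$. Since $u\ge1-e^{-u}$, we have $\sigma(e^u-1)-uy\le-(\sqrt y-\sqrt\sigma)^2$. Markov's inequality, applied to each tail, gives
\[
\PP\big(|\sqrt\Sigma-\sqrt\sigma|>t\big)\le2e^{-t^2},
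\]
and this is trivial when $\sigma=0$. Condition on the covariates. Boxes cut out at most $n^{2d}$ nonempty subsets of the sample, and there are at most $16n^p$ hats of level at most $J$. With $t^2=(2d+p+7)\log n$, statement (a) fails with probability at most $32n^{-7}\le n^{-2}$.

For (b) we use the relative Vapnik--Chervonenkis inequality \citep{anthony}. For a class of sets that cuts out at most $N$ subsets of any $2n$ points, it states that
\[
\PP\big\{\mu(B)-\mu_n(B)>\eps\mu(B)^{1/2}\text{ for some }B\big\}\le4Ne^{-n\eps^2/4}.
\]
Take $N=(2n)^{2d}+1$ and $\eps^2=c_0\log n/(4n)$, with $c_0$ so large that the bound is at most $n^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:cons}}
\emph{Part (i).} Let $\nu_G$ and $\nu$ be the laws of $(\lambda_nX,G(\eta,X))$ and $(\lambda_nX,V)$, and let $\hat\nu_G$ and $\hat\nu$ be their empirical versions. By duality, $\cW_n(G)=W_1(\hat\nu_G,\hat\nu)$. Put $\cR(G)=\int W_1(P_G^x,P^x)\,\mu(dx)$, so that $\rho(\nu_G,\nu)\le\cR(G)$. Let $d_n$ be the sum of $\rho(\hat\nu,\nu)$ and the $\rho$-distance between the empirical and true laws of $(\lambda_n\eta,\lambda_nX)$. By Lemma \ref{l:emp}, $d_n\to0$ almost surely.

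Call $G$ \emph{regular} if both its coordinates are $K\lambda_n$-Lipschitz for $\|\cdot\|_1$. All members of $\cG_n$ are regular. For regular $G$, the pair $(\lambda_nx,G(u,x))$ is a Lipschitz function of $(\lambda_nu,\lambda_nx)$, with a constant that does not depend on $n$ or $G$. Hence $\rho(\hat\nu_G,\nu_G)\lesssim d_n$ for all regular $G$ at once. For every regular $G^*$, the triangle inequality gives
\[
\rho(\hat\nu_{G^*},\hat\nu)\lesssim\cR(G^*)+d_n,\qquad
\rho(\nu_{\hG_n},\nu_{G^*})\lesssim\cW_n(\hG_n)+\cR(G^*)+d_n .
\]
The two laws in each pair have the same first marginal. In the second pair, the conditional laws are Lipschitz in the scaled covariate with a constant free of $n$. Lemma \ref{l:grid} therefore yields
\begin{equation}\label{oracle}
\cW_n(G^*)\lesssim\{\cR(G^*)+d_n\}^{1/2},\qquad
\cR(\hG_n)\lesssim\{\cW_n(\hG_n)+\cR(G^*)+d_n\}^{1/2}.
\end{equation}

Since $\eta$ has a density, there is a measurable $G^0$ with $P^x_{G^0}=P^x$: transform the first coordinate of $\eta$ to a uniform variable, and apply the conditional quantile function of $Z$ and then $\Gamma$. Fix $\eps>0$. ReLU networks with one hidden layer are dense in the continuous functions on compact sets \citep{leshno}. Together with Lusin's theorem, this gives a fixed pair $G^*$ of such networks, with the prescribed output maps, for which
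\[
\cR(G^*)\le\E\|G^*(\eta,X)-G^0(\eta,X)\|\le\eps .
\]
Dividing the first weight matrices by $\lambda_n$ shows that $G^*\in\cG_n$ for all large $n$. Any additional hidden layers can be taken to have identity weights.

The first bound in \eqref{oracle} gives $\limsup_n\inf_{\cG_n}\cW_n\lesssim\sqrt\eps$ almost surely. As $\eps$ is arbitrary, $\cW_n(\hG_n)\to0$. The second bound then gives $\limsup_n\cR(\hG_n)\lesssim\sqrt\eps$, and \eqref{cons1} follows.

We next show that \eqref{cons1} implies \eqref{cons2}. By \eqref{empbound} with $k=0$, the expected $W_1$-error of an empirical law on $[0,1]^2$ tends to zero uniformly over the underlying law. Fix a training sequence along which \eqref{cons1} holds. Then $W_1(P^x_{\hG_n,m_n},P^x)\to0$ in mean with respect to $x$ and the fresh noise. Every subsequence has a further subsequence along which this convergence holds almost everywhere. Since $dH_{P^x}$ is dominated by the conditional law of $T$, Lemma \ref{l:km}(b) applies for almost every $x$. Bounded convergence proves \eqref{cons2}.

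\medskip\noindent
\emph{Part (ii).} Let $X$ be uniform on $[0,1]^d$ and $C=1$. Let $T$ be uniform on $[0,2]$ when $x_1\le1/2$, and on $[0,4]$ otherwise. Then $\E(Y\mid X=x)$ jumps from $3/4$ to $7/8$. Along a subsequence on which $\lambda_n$ is bounded, the functions $x\mapsto\E_\eta G_1(\eta,x)$, $G\in\cG_n$, are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, their $L^1(\mu)$-distance from $\E(Y\mid X=x)$ is bounded away from zero. This distance is at most $\cR(G)$.

\medskip\noindent
\emph{Part (iii).} Write $z=(u,x)$ and $z_i=(\eta_i,X_i)$. For regular $G$, consider the extensions of \citet{mcshane},
\begin{equation}\label{mcshane}
G_1'(z)=0\vee\max_i\{G_1(z_i)-K\lambda_n\|z-z_i\|_1\},\qquad
G_2'(z)=1\wedge\min_i\{G_2(z_i)+K\lambda_n\|z-z_i\|_1\}.
\end{equation}
These are ReLU networks, $G'\in\cG_n$, and $G'(z_i)=G(z_i)$ for all $i$. The possible vectors $(G(z_i))_{i\le n}$ form a compact set on which $\cW_n$ is continuous. Hence there is an exact minimizer $\hG_n$ of the form \eqref{mcshane}.

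Let $B_n(z)$ be the $\|\cdot\|_1$-ball of radius $1/(K\lambda_n)$ about $z$. If it contains no $z_i$, then $\hG_n(z)=(0,1)$, which is a failure at time zero. Since $\Lambda^x(0)=0$, we have $e(Q,P^x)\ge H_Q(0)$ for every $Q$. With $\pi$ the law of $(\eta,X)$, it follows that
\[
\E\int\cE_{m_n}(\hG_n,x)\,\mu(dx)\ge\int\{1-\pi(B_n(z))\}^n\,\pi(dz).
\]
Take a subsequence along which $\lambda_n^{d+q}/n$ is bounded away from zero. Since $\pi$ has a density, Lebesgue's differentiation theorem shows that $n\pi(B_n(z))$ is bounded along this subsequence for almost every $z$. By Fatou's lemma, the right side has a positive lower limit. Thus \eqref{cons2} fails. So does \eqref{cons1}, since it implies \eqref{cons2}. \qed

\subsection{Proofs of Propositions \ref{p:atoms} and \ref{p:poly}}
\begin{proof}[Proof of Proposition \ref{p:atoms}]
Enumerate as $b_1,b_2,\dots$ the functions $(r-\|x-x_0\|)_+$ with rational $x_0$ and rational $r\in(0,1]$. Let $U_k$ be independent and uniform on $[0,1]$, and put $f=\tau/2+\tau\sum_k2^{-k-2}U_kb_k$. This function is $1$-Lipschitz with values in $(0,\tau)$.

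Almost surely $X\notin\{X_1,\dots,X_n\}$, so there is a first $k$ with $b_k(X)>0$ and $b_k(X_i)=0$ for all $i$. Condition on the covariates, the indicators $\Delta_i$, the randomization of the estimator, and all $U_l$ with $l\ne k$. Then $\widehat S_n^X$ is fixed, whereas $f(X)$ has a continuous distribution. Survival curves with different values of $f(X)$ are at distance $1/2$, so at most one of them is at distance less than $1/4$ from $\widehat S_n^X$. An error below $1/4$ therefore has probability zero. By Fubini's theorem, almost every $f$ has the required property for all $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:poly}]
We may assume that $n$ is large. Put $G^*(u,x)=\Gamma(g_r(u_1,x))$, with $g_r$ from Lemma \ref{l:smooth} and $r=3/(K\lambda_n)$. Then $G^*$ is regular and $\cR(G^*)\lesssim n^{-c\beta}$. By \eqref{mcshane}, $\cW_n(\hG_n)\le\cW_n(G^*)$. Next use \eqref{empbound} with cell diameter $n^{-\eps}$ and $L=n^\eps$ for a small $\eps>0$. By Markov's inequality for $\|X\|_\infty$, this gives $\E d_n\lesssim n^{-\eps}$. Now \eqref{oracle} and Jensen's inequality give $\E\cR(\hG_n)\lesssim(n^{-c\beta}+n^{-\eps})^{1/4}$.

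By Jensen's inequality again, it suffices to show that $e(Q,P)\lesssim w^\alpha$, where $P=P^x$ and $w=W_1(Q,P)^{1/2}$. We may assume $0<w<\min(\delta/2,1-\tau)$. Under an optimal coupling, outside an event of probability at most $w$, the two times differ by at most $w$ and the thresholded indicators agree. Hence $R_Q(\tau)\ge\delta/2$, and for $t\le\tau$,
\[
|H_Q-H_P|(t)\le w+A(2w)^\alpha,\qquad |R_Q-R_P|(t)\le w+P\{|v_1-t|\le w\}.
\]
By Fubini's theorem and Assumption \ref{a:smooth}(b), the last probability has $dH_P$-integral at most $A(2w)^\alpha$. Lemma \ref{l:km}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:rate}}
We work on the event of Lemma \ref{l:event}.

\medskip\noindent
\emph{Step 1: an admissible network exists.} Put $\eps=(2n)^{-p-1}$. Choose a cube containing $X_1,\dots,X_n$, and let $x^\circ$ be the coordinatewise projection of $x$ onto it. Take $g_r$ from Lemma \ref{l:smooth} with $r$ small, and approximate it by a ReLU network uniformly on the product of $[0,1]$ and the cube. After clipping the input and the output, we obtain a network $g^*$ with
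\[
\ell_1(P^x_{g^*},P^{x^\circ})\le\eps\quad\text{for all }x\in\R^d .
\]
Then $\ell_p(P^x_{g^*},P^{x^\circ})\le1/(2n)$. The projection is $1$-Lipschitz, so $g^*$ satisfies the second condition in \eqref{admissible} for every $b\le\beta$. Hats of level at most $J$ are $2n^p$-Lipschitz, so $|(P_{g^*}^{X_i}-P^{X_i})\phi|\le1/n$. Lemma \ref{l:event}(a) now gives $\cL_n(g^*)\le\zeta_n/2+n^{-1/2}\le\zeta_n$.

It follows that $\hat b\ge\beta-1/J$. Since $n^{1/J}\le2$,
\begin{equation}\label{modulus}
\ell_p(P^x_{\hat g_n},P^{x'}_{\hat g_n})\le(2K+1)h^\beta
\quad\text{whenever }\|x-x'\|_\infty\le h\text{ and }1/n\le h\le1 .
\end{equation}

\medskip\noindent
\emph{Step 2: the error on one hat.} Fix $x$, and write $P=P^x$ and $Q=P^x_{\hat g_n}$, viewed as laws on $[0,3]$. Put $a=\log n/\{n\theta_s(x)\}$. We have $a\ge1/n$, and we may assume $a\le1$.

Let $0<h\le1$ satisfy $h^s\ge c_0a$. Then $h\ge1/n$, and Lemma \ref{l:event}(b) gives $\mu_n(B(x,h))\ge\theta_s(x)h^s/2$. Let $\bar P$ and $\bar Q$ be the averages of $P^{X_i}$ and $P^{X_i}_{\hat g_n}$ over the $X_i\in B(x,h)$. Use $\cL_n(\hat g_n)\le\zeta_n$ and Lemma \ref{l:event}(a) for the first bound below, and convexity, \eqref{modulus} and Assumption \ref{a:smooth}(a) for the second. For every hat $\phi$ of level $j\le J$,
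\begin{equation}\label{local}
\big|(\bar Q\phi)^{1/2}-(\bar P\phi)^{1/2}\big|\lesssim(ah^{-s})^{1/2},\qquad
\ell_p(\bar P,P)+\ell_p(\bar Q,Q)\lesssim h^\beta .
\end{equation}
The first bound implies $|(\bar Q-\bar P)\phi|\lesssim(ah^{-s}\bar P\phi)^{1/2}+ah^{-s}$. The derivative of $\phi$ has size $2^j$ on a set of length at most $2^{1-j}$ and vanishes elsewhere. Integration by parts and H\"older's inequality therefore give $|(\bar P-P)\phi|+|(\bar Q-Q)\phi|\lesssim2^{j/p}h^\beta$. Combining these bounds and using $2\sqrt{uv}\le u+v$,
\begin{equation}\label{onehat}
|(Q-P)\phi|\lesssim2^{j/p}h^\beta+(ah^{-s}P\phi)^{1/2}+ah^{-s}.
\end{equation}
This is trivial when $h^s<c_0a$, so it holds for all $0<h\le1$.

\medskip\noindent
\emph{Step 3: the Wasserstein error.} Take $h=a^{1/(2\beta+s)}$, so that $h^\beta=(ah^{-s})^{1/2}=a^{\gamma_0}$. We claim that
\begin{equation}\label{l1bound}
\ell_1(Q,P)\lesssim a^{\gamma_0}.
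\end{equation}
If $h^s<c_0a$, then $a^{\gamma_0}\gtrsim1$ and there is nothing to prove. Otherwise, apply Lemma \ref{l:hats} with $j_*=J$ and integrate over $t$. A hat of level $j\ge1$ occurs only when $t$ lies in its support, so
\[
\ell_1(\bar Q,\bar P)\lesssim\sum_{j=0}^J2^{-j}\sum_k|(\bar Q-\bar P)\phi_{jk}|+2^{-J}.
\]
By \eqref{local} and the Cauchy--Schwarz inequality, the inner sum is at most a constant times
\[
a^{\gamma_0}\sum_k\{(\bar Q\phi_{jk})^{1/2}+(\bar P\phi_{jk})^{1/2}\}\lesssim2^{j/2}a^{\gamma_0}.
\]
Also $2^{-J}\le1/n\le a^{\gamma_0}$. With the second bound in \eqref{local}, this proves \eqref{l1bound} and hence \eqref{rate1}.

Testing against the function $(v_1-\tau)_+/(1-\tau)$ gives $R_Q(\tau)\ge\delta-\ell_1(Q,P)/(1-\tau)$. If the right side is less than $\delta/2$, then $a^\gamma\ge a^{\gamma_0}\gtrsim1$ and \eqref{rate2} is trivial. We may therefore assume $R_Q(\tau)\ge\delta/2$.

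\medskip\noindent
\emph{Step 4: one bandwidth for each level.} Define $h_j\in(0,1]$ and $\eps_j$ by
\[
h_j^{2\beta+s}=a\,2^{-j(\alpha+2/p)},\qquad
\eps_j=2^{j/p}h_j^\beta=a^{\gamma_0}2^{j\kappa},\qquad
\kappa=\frac{s/p-\alpha\beta}{2\beta+s}.
\]
Then $ah_j^{-s}=2^{j\alpha}\eps_j^2$ and $\kappa+\alpha=\alpha\gamma_0/\gamma_1>0$. Let $j_*\ge0$ be the largest integer with $2^{j_*\alpha}\eps_{j_*}\le1$. Equivalently, it is the largest with $2^{j_*}\le a^{-\gamma_1/\alpha}$. Since $\gamma_1/\alpha\le p$ and $a\ge1/n$, we have $j_*\le J$. Moreover $\eps_{j_*}\asymp2^{-j_*\alpha}\asymp a^{\gamma_1}$. The sequence $\eps_j$ is geometric, and it is constant only when $s=\alpha\beta p$. Hence
\begin{equation}\label{geom}
\sum_{j=0}^{j_*}\eps_j\lesssim\chi_n\max(\eps_0,\eps_{j_*})\lesssim\chi_na^\gamma .
\end{equation}

For $j\le j_*$ we have $ah_j^{-s}\le\eps_j$. So \eqref{onehat} with $h=h_j$ gives, for every hat $\phi$ of level $j$,
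\[
|(Q-P)\phi|\lesssim\eps_j\{1+(2^{j\alpha}P\phi)^{1/2}\}\lesssim\eps_j(1+2^{j\alpha}P\phi).
\]
Put $w_j(t)=P\{z:|z-t|\le2^{1-j}\}$. A hat of level $j$ whose support contains $t$ has $P\phi\le w_j(t)$. Now apply Lemma \ref{l:hats}. Its remainder contributes at most
\[
(Q+P)(\phi'+\phi'')\le|(Q-P)\phi'|+|(Q-P)\phi''|+4w_{j_*}(t),
\]
and $w_{j_*}(t)\lesssim\eps_{j_*}2^{j_*\alpha}w_{j_*}(t)$. For each interval $I$ in that lemma, with right endpoint $t$, we obtain
\begin{equation}\label{cdf}
|Q(I)-P(I)|\lesssim\sum_{j=0}^{j_*}\eps_j\{1+2^{j\alpha}w_j(t)\}.
\end{equation}

\medskip\noindent
\emph{Step 5: the hazard and survival functions.} The law $P$ has no mass in $(1,2)$. On $[0,1]$ it equals $dH_P$, which is dominated by the conditional law of $T$. Assumption \ref{a:smooth}(b) therefore gives $w_j(t)\lesssim2^{-j\alpha}$ for $t\le\tau$. For such $t$ we have $H_Q(t)=Q[0,t]$, so \eqref{cdf} and \eqref{geom} give
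\[
\sup_{t\le\tau}|H_Q-H_P|(t)\lesssim\chi_na^\gamma .
\]
For $0<t\le\tau$ we have $R_Q(t)=Q[0,3-t]-Q[0,t)$, and likewise for $P$. The quantity $w_j(3-t)$ need not be small, because $C$ may have an atom near $t$. However, Fubini's theorem and Assumption \ref{a:smooth}(b) give
\[
\int_{[0,\tau]}w_j(3-t)\,dH_P(t)=\int\!\!\int_{[0,\tau]}1\{|3-t-z|\le2^{1-j}\}\,dH_P(t)\,P(dz)\le A\,2^{(2-j)\alpha}.
\]
Integrating \eqref{cdf} thus yields $\int_{[0,\tau]}|R_Q-R_P|\,dH_P\lesssim\chi_na^\gamma$. By Lemma \ref{l:km}(a), $e(Q,P)\lesssim\chi_na^\gamma$. This is \eqref{rate2} for $m=\infty$.

Finally, let $Q_m$ be the empirical law of $m$ draws from $Q$, and let $\Xi$ be the supremum of $|Q_m(I)-Q(I)|$ over intervals $I\subset[0,3]$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} gives $\PP(\Xi>u)\le2e^{-mu^2/2}$, so $\E_\eta\Xi\lesssim m^{-1/2}$. If $\Xi\le\delta/4$, Lemma \ref{l:km}(a) with $r=\delta/4$ gives $e(Q_m,Q)\lesssim\Xi$. Otherwise $e(Q_m,Q)\le1\le4\Xi/\delta$. The triangle inequality for $e$ completes the proof. \qed

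\subsection{Proof of Theorem \ref{t:minimax}}
\emph{Upper bounds.} Let $0<u\le1$. If $\theta_d(x)<u$, then $\mu(B(x,h))<uh^d$ for some $h\le1$. The dyadic cube $U\ni x$ with side in $(h/2,h]$ lies in $B(x,h)$, so $\mu(U)<2^du\,{\rm vol}(U)$. For an integer $L\ge1$, consider the maximal dyadic cubes of side at most one in $[-L,L)^d$ that satisfy this inequality. They are disjoint, and hence
\[
\mu\{\theta_d<u\}\le(4L)^du+M/L .
\]
With $L=\lceil u^{-1/(d+1)}\rceil$, the right side is at most a constant times $u^{1/(d+1)}$. Since $\gamma\le\gamma_0\le1/(d+2)$, both $\int\theta_d^{-\gamma}d\mu$ and $\int\theta_d^{-\gamma_0}d\mu$ are bounded over $\cP$. Integrating Theorem \ref{t:rate} proves (i), because the losses are bounded on the exceptional event. This also gives the upper bound in (ii). The upper bound in (iii) follows from Theorem \ref{t:rate}, since $\theta_d=1$ on $[0,1]^d$ for the uniform law.

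\medskip\noindent
\emph{A family of alternatives.} Let $X$ be uniform on $[0,1]^d$ and $C=1$. Put $c=\min\{K,1-\delta,A\tau/5\}$. Let $N\ge16$ and $1/h$ be positive integers, and let $0<\omega\le1$ satisfy
\begin{equation}\label{constraint}
\omega\le h^\beta N^{1+1/(\alpha p)}.
\end{equation}
Put $w=\tau N^{-1/\alpha}$. The windows $I_k=(k-1)\tau/N+(0,w]$, $k=1,\dots,N$, are disjoint subsets of $[0,\tau]$. Let $F_0$ spread mass $c/N$ uniformly over each window and put mass $1-c$ at time $2$. Let $\psi_k$ equal $1$ on the left half of $I_k$, $-1$ on its right half, and $0$ elsewhere.

Divide $[0,1]^d$ into cubes $U$ of side $h$. For $x\in U$, let $b(x)={\rm dist}_\infty(x,\partial U)/h\in[0,1/2]$. Given labels $k_U\in\{1,\dots,N\}$, define the conditional law of $T$ by
\[
dF^x=\{1+\omega b(x)\psi_{k_U}\}\,dF_0,\qquad x\in U .
\]
Outside $[0,1]^d$, put $b=0$ and $F^x=F_0$.

We check Assumption \ref{a:smooth}. Condition (c) holds because $\PP(Y=1\mid X=x)=1-c$. For (b), note that $1/N=(w/\tau)^\alpha$. An interval in $[0,1]$ of length $r\le w$ has $F_0$-mass at most $cr/(Nw)\le cr^\alpha/\tau$. An interval of length $r>w$ meets at most $Nr/\tau+2$ windows, so its mass is at most $3cr^\alpha/\tau$. As $dF^x\le\frac32dF_0$, condition (b) follows.

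For (a), the function $\Psi_k(t)=\int_0^t\psi_k\,dF_0$ is a tent of height $c/(2N)$ supported on the closure of $I_k$. Its $L^p$-norm is at most $cN^{-1-1/(\alpha p)}$. The number $1\wedge(\|x-x'\|_\infty/h)$ bounds $|b(x)-b(x')|$ when $x$ and $x'$ are in the same cube, and bounds $b(x)+b(x')$ otherwise. Therefore, by \eqref{constraint},
\[
\ell_p(P^x,P^{x'})\le c\,\omega N^{-1-1/(\alpha p)}(\|x-x'\|_\infty/h)^\beta\le K\|x-x'\|_\infty^\beta .
\]
All these laws thus belong to $\cP_0$.

\medskip\noindent
\emph{Separation and information.} Suppose that two labelings differ only at $U$. The set $\{x\in U:b(x)\ge1/4\}$ has volume $(h/2)^d$. On it, the two survival functions differ by at least $c\omega/(8N)$ in the supremum norm over $[0,\tau]$. The same holds for the cumulative hazards, which equal $-\log S^x$. At each $x\in U$, the $\chi^2$-divergence between the two conditional laws is at most
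\[
2\omega^2b(x)^2\int(\psi_k-\psi_{k'})^2\,dF_0\le\omega^2/N .
\]
So the Kullback--Leibler divergence between the laws of the two samples is at most $nh^d\omega^2/N$.

We use Fano's inequality in the following form \citep{yu}. If $N'\ge16$ laws have pairwise divergences at most $\frac14\log N'$, every test among them has average error probability at least $1/2$. Suppose that
\begin{equation}\label{fano}
nh^d\omega^2/N\le\tfrac14\log N .
\end{equation}
Give the labels independent uniform priors, fix $U$, and condition on all other labels. From an estimator, form the test that selects the label nearest to it in the distance $\int_U\sup_{t\le\tau}|\cdot|\,dx$. Whenever the test errs, the loss on $U$ is at least half the separation. The Bayes risk on $U$ is therefore at least $\frac14(h/2)^dc\omega/(8N)$. Summing over the cubes shows that the integrated minimax risk is at least a constant times $\omega/N$.

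\medskip\noindent
\emph{Choice of the parameters.} First take
\[
\omega=1,\qquad N=\lceil c_1(n/\log n)^{\gamma_1}\rceil,\qquad 1/h=\lfloor N^{\{1+1/(\alpha p)\}/\beta}\rfloor,
\]
with $c_1\ge16$. Then \eqref{constraint} holds, and $nh^d/N\le2^dnN^{-1/\gamma_1}\le2^dc_1^{-1/\gamma_1}\log n$. Since $\log N\ge\frac12\gamma_1\log n$, condition \eqref{fano} holds for a large constant $c_1$. This gives the lower bound $(\log n/n)^{\gamma_1}$ for the integrated risk, and hence also for the uniform risk.

Next take $N=16$, $\omega=h^\beta$ and $1/h=\lceil n^{1/(2\beta+d)}\rceil$. Both \eqref{constraint} and \eqref{fano} hold, and we obtain the lower bound $n^{-\gamma_0}$. This proves (ii).

Finally take $N=16$, $\omega=h^\beta$ and $1/h=\lceil c_1(n/\log n)^{1/(2\beta+d)}\rceil$. Consider the $h^{-d}$ labelings that equal $2$ on one cube and $1$ on all others. Their pairwise divergences are at most $nh^{2\beta+d}/8$, which is at most $\frac14\log h^{-d}$ for a large constant $c_1\ge16$. Their pairwise distances in the supremum over $x$ and $t$ are at least $ch^\beta/128$. Fano's inequality gives the lower bound $(\log n/n)^{\gamma_0}$ for the uniform risk, which completes the proof of (iii). \qed

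\end{document}
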